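# One-shot sparse regression on sorted data: a fourth-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax risk of one-shot distributed sparse regression when the assignment of samples to machines may depend on the responses. If $N$ i.i.d. samples are sorted by response and then split across at most $\sqrt N$ machines, the best rate attainable with messages of length linear in the dimension drops from $N^{-1/2}$ to $N^{-1/4}$. Matching the centralized lasso then takes nearly as many bits as sending the raw data. A sketch of thresholded covariance matrices attains the lower bound under every split, so sorting is the worst case. We also give lower bounds for logistic regression and for Gaussian data.

## 1. Introduction

A large dataset is rarely shuffled before it is stored. Records are filed by outcome, or are sorted on a column that later becomes the response. Sorting by label is also a standard stress test in federated learning (McMahan et al., 2017). We ask what such an arrangement costs when the machines may communicate only once.

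Suppose $N=mn$ samples from an $s$-sparse linear model in $p$ dimensions are held by $m$ machines. Lee, Liu, Sun and Taylor (2015) average local debiased lasso estimators and threshold the result. Each machine sends $p$ numbers, and the squared error matches the centralized rate $s\log p/N$ when $m\lesssim n/(s^2\log p)$. Battey et al. (2018) obtain related results. Both analyses need the noise to stay centered on each machine, which fails once the split depends on the responses. Methods designed for non-random splits, such as that of F. Wang et al. (2021), use a pilot estimate and a further round of communication.

Lower bounds for distributed regression are mostly of two kinds. Statistical bounds (Zhang et al., 2013; Braverman et al., 2016) assume that the model holds on every machine. The bound of Braverman et al. for sparse regression asks for about $\min(n,p)$ bits per machine. Worst-case bounds drop the model altogether. Arjevani and Shamir (2015) show that minimizing a sum of arbitrary quadratics in one round takes $\Omega(p^2)$ bits; see also Li, Lin and Woodruff (2023). Mai et al. (2023) treat oblivious linear sketches of arbitrary sparse regression instances. Neither kind of bound settles the case of a well-specified i.i.d. sample that has been split badly.

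We settle that case up to logarithms. With $bp$ bits per machine, $1\le b\le n$, the minimax mean squared error is
$$
s\cdot\min\Big\{\frac1{\sqrt{Nb}},\ \frac1{mb}\Big\}.
$$
Section 3 proves the lower bound for the sorted split, and Section 4 attains it for all splits. Thus no estimator extends the guarantee of Lee et al. to sorted data. Even with four machines and two nonzero coefficients, the centralized rate requires $\Omega(np/\log^2p)$ bits per machine, in an example where a machine's whole dataset has $n(p+2)$ bits. A few rounds of short messages restore the centralized rate.

## 2. Background on splits and one-shot protocols

The data are $N$ independent copies of $(x,y)$, where $y=x^T\beta^*+\epsilon$. Write $\Sigma=\mathbf E xx^T$ and fix $K\ge32$. Let $\mathcal P_s$ be the set of laws satisfying:

- **(C1)** $\mathbf E e^{a^Tx}\le e^{K\|a\|_2^2/2}$ for all $a$, and $\lambda_{\min}(\Sigma)\ge1/K$;
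- **(C2)** $\beta^*$ is $s$-sparse and $\|\beta^*\|_1\le1$;
- **(C3)** $\mathbf E[e^{t\epsilon}\mid x]\le e^{t^2/2}$ for all $t$;
- **(C4)** $\operatorname{Var}(x^TAx)\le K\|A\|_F^2$ for all $A$.

These are the assumptions of Lee et al. with two additions, the bound on $\|\beta^*\|_1$ and (C4). Well-conditioned Gaussian designs satisfy (C4). The additions shrink the class, so they strengthen the lower bounds. Under a random split, Theorem 3.6 of Lee et al. applies to every law in $\mathcal P_s$.

**Definition 2.1.** A *split* divides the sample into $m$ lists of $n$ observations. It may be randomized, and it may depend on the data and on their law. The *sorted split* orders the sample by $y$, keeps ties in their original order, and cuts it into consecutive lists.

**Definition 2.2.** In a *one-shot protocol with $B$-bit messages*, each of machines $2,\dots,m$ sends $B$ bits to machine 1, the master. A message is a function of the sender's list and of a shared random seed, which is independent of the data and the split. The master computes $\hat\beta$ from the messages, the seed and its own list.

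Throughout, $2\le m,n\le p\le e^N$, and $b\in\{1,\dots,n\}$. We set
$$
\rho^2:=\min\Big\{\frac1{\sqrt{Nb}},\frac1{mb}\Big\}=\frac{\min\{\sqrt{Nb},\,n\}}{Nb},
$$
so that $p^{-1}\le N^{-1/2}\le\rho\le N^{-1/4}$. Constants $c,C$ depend only on $K$. For a matrix, $\|A\|$ is the operator norm and $\|A\|_{\max}$ is the largest absolute entry.

We use three known tools. The first is the change-of-measure bound behind many communication lower bounds (Barnes, Han and Özgür, 2020; Acharya et al., 2022). Lemmas are proved in the appendix unless they are quoted.

**Lemma 2.3.** *Let $S$ be a random vector and $\Phi(a)=\log\mathbf E e^{\langle a,S\rangle}$. If $M$ takes at most $2^B$ values, then for every function $a(M)$,*
$$
\mathbf E\langle a(M),\mathbf E[S\mid M]\rangle\le B+\mathbf E\,\Phi(a(M)).
$$

**Lemma 2.4** (Eldan, Koehler and Zeitouni, 2022, Theorem 1). *Let $x\in\{\pm1\}^p$ have law proportional to $\exp(\frac12x^TWx+h^Tx)$, where $0\preceq W\prec I$. For every $f$,*
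$$
(1-\|W\|)\operatorname{Var}f(x)\le\sum_{l=1}^p\mathbf E\operatorname{Var}(f(x)\mid x_{-l}).
$$

The third tool is a form of the van Trees inequality (Gill and Levit, 1995).

**Lemma 2.5.** *Let $t$ be uniform on $[-\eta,\eta]$. Suppose an observation takes finitely many values, with probabilities that are smooth and positive in $t$. If its Fisher information satisfies $\mathbf E I(t)\le\eta^{-2}$, then every estimator has $\mathbf E(\hat t-t)^2\ge\eta^2/24$.*

We also use a standard norm bound (Vershynin, 2018, Theorem 4.4.5). If $A\in\mathbf R^{n_1\times n_2}$ has independent centered entries of subgaussian norm at most $\sigma$, then
$$
\Pr\big(\|A\|>C\sigma(\sqrt{n_1}+\sqrt{n_2}+t)\big)\le2e^{-t^2}.\tag{2.1}
$$

## 3. A lower bound for sorted data

We construct a model in which half of the responses are zero. After sorting, the middle machines see only predictors, whose law is described by a matrix $T$. The regression coefficients depend on a few entries of $T$, and only the outer machines can tell which. The device of giving a matrix to one party and an index to the other comes from Arjevani and Shamir (2015). Here it must be carried out inside a single sparse linear model, and as a result the outer machines can learn the other entries of $T$ as well.

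Let $d=\lfloor\frac12\min\{\sqrt{Nb},n\}\rfloor\ge1$. Then
$$
d\rho^2\le1,\qquad Nb/d\le4\rho^{-2}.\tag{3.1}
$$
Let $q=d\lfloor p/(2d)\rfloor\in[p/4,p/2]$, and write $x=(u,v)$ with $u\in\mathbf R^q$. Let $\mathcal E$ be the union of the $q/d$ diagonal $d\times d$ blocks of $[q]\times[q]$, so $|\mathcal E|=qd$. Let $\mathcal T$ be the space of $q\times(p-q)$ matrices supported on $\mathcal E$. For $T\in\mathcal T$, define
$$
P_T(x)\propto\exp(u^TTv),\qquad x\in\{\pm1\}^p.
$$

**Lemma 3.1.** *If $\|T\|\le1/4$, then under $P_T$,*
$$
\mathbf E e^{a^Tx}\le e^{\|a\|_2^2},\qquad \tfrac13I\preceq\mathbf E xx^T\preceq2I,\qquad \operatorname{Var}(x^TAx)\le16\|A\|_F^2.
$$

A machine's data carry Fisher information of order $n$ about each of the $qd$ entries of $T$. The next lemma says that its message retains a fraction $O(b/d)$ of the total.

**Lemma 3.2.** *Let $M$ be a function of $n$ independent draws from $P_T$ that takes at most $2^{bp}$ values. Let $I_e(T)$ be its Fisher information about $T_e$. If $\|T\|\le1/8$, then $\sum_{e\in\mathcal E}I_e(T)\le Cnbp$.*

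We now hide the relevant entries. Fix $1\le s'\le d$ and $\eta=c_0\rho$, and let
$$
\mathcal K=\{T\in\mathcal T:\ \|T\|_{\max}\le\eta,\ \|T\|\le1/8\}.
$$
Draw $(T,i,J,T^\circ)$ as follows.

1. Draw $T$ uniformly from $\mathcal K$.
2. Independently, draw $i$ uniformly from $[q]$, and a uniform $s'$-subset $J$ of the block of $[q]$ containing $i$.
3. Form $T^\circ$ from $T$ by redrawing the entries in $\{i\}\times J$ from their conditional law given the other entries.

The matrix $T$ alone is independent of $(i,J)$. Hence the middle machines cannot locate the relevant entries, even if they can estimate those entries accurately.

**Lemma 3.3.** *An observer receives $(i,J,T^\circ)$, at most $2\sqrt N$ independent draws from $P_T$, and at most $m$ messages. Each message has $bp$ bits and is computed from its own $n$ further draws from $P_T$. All parties may use independent auxiliary randomness. For every sufficiently small $c_0$, any estimator formed by the observer satisfies*
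$$
\mathbf E\sum_{j\in J}(\hat T_{ij}-T_{ij})^2\ge\frac{s'\eta^2}{96}.
$$

**Theorem 3.4.** *Let $m$ be a multiple of 4 and $2\le s\le\min\{n,\rho^{-1},N^{-1/3}\rho^{-2}\}$. For every one-shot protocol with $bp$-bit messages there is a law in $\mathcal P_s$, with $x\in\{\pm1\}^p$ and $y\in\{-1,0,1\}$, such that under the sorted split*

1. $\mathbf E\|\hat\beta-\beta^*\|_\infty^2\ge c\rho^2$,
2. $\mathbf E\|\hat\beta-\beta^*\|_2^2\ge cs\rho^2$,
3. $\mathbf E\|\hat\beta-\beta^*\|_1\ge cs\rho$.

For every $b$, the range of $s$ includes $2\le s\le\min\{n,N^{1/6}\}$.

*Proof.* The hypothesis implies $s\le\min\{\sqrt{Nb},n\}$, so we may take $s'=\lfloor s/2\rfloor$. Let $g$ be the $i$-th row of $T-T^\circ$. It is supported on $J$, and for $c_0\le1/2$,
$$
\|g\|_1\le s\eta\le\tfrac12,\qquad\|g\|_2^2\le2s\eta^2.
$$
The log likelihood ratio of the two designs is
$$
\ell(x):=\log\frac{P_T(x)}{P_{T^\circ}(x)}=u_i\,g^Tv-\zeta,
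$$
where $\zeta$ is a constant. Since $\mathbf E_{T^\circ}\ell\le0\le\mathbf E_T\ell$, the constant lies between the two means of $u_ig^Tv$. By Lemma 3.1, $|\zeta|\le\min\{\|g\|_1,\sqrt2\|g\|_2\}$. In particular $|\ell|\le1$.

*The regression model.* Draw $x$ from $\frac12(P_T+P_{T^\circ})$. Set $y=u_i$ with probability $\frac12-\frac14\ell(x)$, and $y=0$ otherwise. Because $u_i^2=1$,
$$
\mathbf E[y\mid x]=\Big(\frac12+\frac\zeta4\Big)u_i-\frac14g^Tv.\tag{3.2}
$$
This function is exactly linear. It has at most $s'+1\le s$ nonzero coefficients, and $\|\beta^*\|_1\le3/4$.

Given $x$, the noise is centered and lies in an interval of length one, so (C3) holds. Condition (C1) passes from the two components to their mixture. The mixture has density $(1+e^\ell)/2\le2$ with respect to $P_{T^\circ}$, so (C4) holds with constant 32. The law is therefore in $\mathcal P_s$.

*An ideal experiment.* Replace the probability $\frac12-\frac14\ell$ by $1/(1+e^\ell)$. By Bayes' rule, an observation is then generated by a fair coin:
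$$
\text{either}\quad x\sim P_T,\ y=0,\qquad\text{or}\quad x\sim P_{T^\circ},\ y=u_i.\tag{3.3}
$$
Since $1/(1+e^\ell)=\frac12-\frac12\tanh(\ell/2)$, the two probabilities differ by at most $|\ell|^3/48$. Both lie in $[1/4,3/4]$. The Kullback–Leibler divergence per observation is thus at most $C\,\mathbf E\ell^6$, which is at most $C\|g\|_2^6$ by Lemma 3.1. By Pinsker's inequality, the total variation distance between the two $N$-sample experiments is at most
$$
C(Ns^3\eta^6)^{1/2}\le Cc_0^3.\tag{3.4}
$$

*Sorting the ideal sample.* Both designs are invariant under $x\mapsto-x$. In (3.3), the responses therefore take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, independently of $(T,i,J,T^\circ)$.

Let $\mathcal A$ be the event that the counts of $-1$ and of $1$ both lie in $[N/4-\sqrt N,N/4]$. Its probability is positive for each $N$ divisible by 4, and has a positive limit by the central limit theorem. So $\Pr(\mathcal A)\ge c_1$ for an absolute constant $c_1>0$.

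Condition on a response vector in $\mathcal A$. Machines $m/4+1,\dots,3m/4$ hold only zero responses and independent draws from $P_T$. The other machines, including the master, hold at most $2\sqrt N$ such draws in total. Their remaining observations have law $P_{T^\circ}(\cdot\mid u_i=y)$. The observer of Lemma 3.3 can simulate these, and so can reproduce $\hat\beta$.

Let $\hat T_{ij}$ be the projection of $T^\circ_{ij}-4\hat\beta_{q+j}$ onto $[-\eta,\eta]$, and let $\mathcal L=\sum_{j\in J}(\hat T_{ij}-T_{ij})^2$. Lemma 3.3 gives $\mathbf E\mathcal L\ge c_1s'\eta^2/96$ in the ideal experiment. Since $\mathcal L\le4s'\eta^2$, (3.4) shows that in the regression model
$$
\mathbf E\mathcal L\ge s'\eta^2\big(c_1/96-4Cc_0^3\big)\ge cs\rho^2,
$$
once $c_0$ is fixed and small enough. Some realization of $(T,i,J,T^\circ)$ satisfies the same bound.

Finally, (3.2) gives $|\hat T_{ij}-T_{ij}|\le\min\{2\eta,\,4|\hat\beta_{q+j}-\beta^*_{q+j}|\}$. Hence
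$$
\mathcal L\le\min\big\{16s'\|\hat\beta-\beta^*\|_\infty^2,\ 16\|\hat\beta-\beta^*\|_2^2,\ 8\eta\|\hat\beta-\beta^*\|_1\big\},
$$
and the three claims follow. ∎

**Remark 3.5.** Let $2\le s\le\min\{n,N^{1/6}\}$. A mean squared error of order $s\log p/N$ forces $\rho^2\lesssim\log p/N$, that is,
$$
b\gtrsim\min\Big\{\frac{N}{\log^2p},\frac{n}{\log p}\Big\}.
$$
So a protocol that matches the centralized lasso compresses the data by a factor of at most $O(\log^2p)$. The proof also allows the outer machines to give all their data to the master for free.

## 4. A one-shot protocol for every split

Let $(X_k,y_k)$ be the data on machine $k$. Write $\hat\Sigma_k=X_k^TX_k/n$ and $\hat\Sigma=\frac1m\sum_k\hat\Sigma_k$. The vector $X^Ty/N$ is cheap to aggregate, so the task is to approximate $\hat\Sigma$.

A bad split can move individual entries of $\hat\Sigma_k$ far from those of $\Sigma$. The next lemma shows that it cannot move many of them. For a set $\Omega$ of entries, $A_\Omega$ denotes the restriction of $A$ to $\Omega$.

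**Lemma 4.1.** *Under (C1) and (C4), with probability at least $1-2p^{-2}$, the following holds for every split, every $k$ and every $\Omega\subset[p]^2$:*
$$
\|(\hat\Sigma_k-\Sigma)_\Omega\|_F^2\le C_*\Big(m+\frac{|\Omega|\log^4p}{n}\Big).
$$

Following Bickel and Levina (2008), we remove the sampling noise in the small entries by thresholding. Let $\mathrm{ST}_\tau$ be entrywise soft-thresholding, and set
$$
\tau=\sqrt{8C_*}\,\rho\log^2p,\qquad H_k=\mathrm{ST}_\tau(\hat\Sigma_k).
$$

**Corollary 4.2.** *If $mb\le n$, then on the event of Lemma 4.1, for every $k$,*
$$
\|H_k-H_1\|_F^2\le C\Big(m+\frac p{n\rho^2}\Big).
$$

*Proof.* Let $\Omega_0$ be the set of entries where $|\Sigma|>\tau/2$, and $\Omega_1$ the set where $|\hat\Sigma_k-\Sigma|>\tau/2$. Since $\|\Sigma\|_F^2\le K^2p$, we have $|\Omega_0|\le4K^2p/\tau^2$.

When $mb\le n$ we have $\rho^2\ge1/n$, so Lemma 4.1 gives $|\Omega_1|\tau^2/4\le C_*m+|\Omega_1|\tau^2/8$. Hence $|\Omega_1|\le8C_*p/\tau^2$.

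The matrix $H_k-\mathrm{ST}_\tau(\Sigma)$ vanishes outside $\Omega_0\cup\Omega_1$, and is bounded entrywise by $|\hat\Sigma_k-\Sigma|$. Apply Lemma 4.1 to $\Omega_0\cup\Omega_1$, and then use the triangle inequality. ∎

The master can now use $H_1$ as side information, in the manner of Wyner and Ziv (1976) and Mayekar, Suresh and Tyagi (2021). We combine this idea with the random-sign sketch of Alon, Matias and Szegedy (1999) and the Dantzig selector of Candès and Tao (2007).

1. Machine $k$ sends $X_k^Ty_k/n$. The master forms the average $\hat\mu$.
2. If $mb\le n$, the seed specifies independent matrices $G_{k,l}$, $l\le bp$, of i.i.d. signs. Machine $k$ sends the numbers $\langle G_{k,l},H_k\rangle$. The master forms
$$
\tilde\Sigma=H_1+\frac1{mbp}\sum_{k=1}^m\sum_{l=1}^{bp}\langle G_{k,l},H_k-H_1\rangle\,G_{k,l}.
$$
3. If $mb>n$, machine $k$ instead sends $b$ rows of $X_k$, sampled with replacement. Then $\tilde\Sigma$ is the average of the $mb$ outer products.
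4. With $\delta=C_\delta\,\rho\log^2p$ for a large constant $C_\delta$, the master returns
$$
\hat\beta\in\arg\min\big\{\|\beta\|_1:\ \|\hat\mu-\tilde\Sigma\beta\|_\infty\le2\delta,\ \|\beta\|_1\le1\big\},\tag{4.1}
$$
or zero if the program is infeasible.

Each transmitted number is truncated to $[-p^C,p^C]$ and rounded to a multiple of $p^{-3}$. A message therefore has $O(bp\log p)$ bits. The protocol runs in polynomial time and does not use $s$.

**Theorem 4.3.** *For every law in $\mathcal P_s$ and every split, with probability at least $1-Cp^{-2}$,*

1. $\|\hat\beta-\beta^*\|_2\le C\sqrt s\,\rho\log^2p$,
2. $\|\hat\beta-\beta^*\|_1\le Cs\rho\log^2p$.

*Moreover, $\mathbf E\|\hat\beta-\beta^*\|_2^2\le Cs\rho^2\log^4p$.*

*Proof.* By subgaussian and Bernstein tail bounds, with probability at least $1-Cp^{-2}$ all entries of $X$ and $y$ are $O(\sqrt{\log p})$, and
$$
\|\hat\Sigma-\Sigma\|_{\max}+\|X^T\epsilon/N\|_\infty\le C(\log p/N)^{1/2}.\tag{4.2}
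$$
These events do not involve the split. We work on them and on the event of Lemma 4.1. No truncation then occurs. Rounding changes $\hat\mu$ and $\tilde\Sigma$ by $O(p^{-2})$ entrywise, which the constants absorb.

Condition on the data and the split, and suppose first that $mb\le n$. For an entry $e$,
$$
\Big(\tilde\Sigma-\frac1m\sum_kH_k\Big)_e=\frac1{mbp}\sum_{k,l}\sum_{e'\ne e}(G_{k,l})_e(G_{k,l})_{e'}(H_k-H_1)_{e'}.
$$
The products of signs in this sum are independent signs. By Corollary 4.2, the sum of the squared coefficients is at most
$$
\frac C{mbp}\Big(m+\frac p{n\rho^2}\Big)=C\Big(\frac1{bp}+\frac1{Nb\rho^2}\Big)\le C\rho^2,
$$
where we used $p\ge\sqrt N$ and $\rho^4=1/(Nb)$. By Hoeffding's inequality, all entries are $O(\rho\sqrt{\log p})$ with probability at least $1-p^{-2}$. Also $\|\frac1m\sum_kH_k-\hat\Sigma\|_{\max}\le\tau$.

If $mb>n$, each entry of $\tilde\Sigma$ is an average of $mb$ independent terms of size $O(\log p)$, and $\mathbf E\tilde\Sigma=\hat\Sigma$. Hoeffding's inequality gives $\|\tilde\Sigma-\hat\Sigma\|_{\max}\le C\rho\log^{3/2}p$ with the same probability.

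In both cases, for $C_\delta$ large enough,
$$
\|\tilde\Sigma-\hat\Sigma\|_{\max}\le\delta,\qquad\|\tilde\Sigma-\Sigma\|_{\max}\le\delta,\qquad\|\hat\mu-\hat\Sigma\beta^*\|_\infty\le\delta.\tag{4.3}
$$
So $\beta^*$ is feasible in (4.1). Let $\Delta=\hat\beta-\beta^*$. From $\|\hat\beta\|_1\le\|\beta^*\|_1\le1$ we get $\|\Delta\|_1\le\min\{2,2\sqrt s\|\Delta\|_2\}$. Therefore $\|\Sigma\Delta\|_\infty\le4\delta+2\delta$, and
$$
K^{-1}\|\Delta\|_2^2\le\Delta^T\Sigma\Delta\le12\sqrt s\,\delta\|\Delta\|_2.
$$
This gives $\|\Delta\|_2\le12K\sqrt s\,\delta$ and $\|\Delta\|_1\le24Ks\delta$. The bound in expectation follows because $\|\Delta\|_2\le2$ always and $p^{-2}\le\rho^2$. ∎

To fit within $bp$ bits, we run the protocol with $\lfloor b/(C\log p)\rfloor$ in place of $b$. Together with Theorem 3.4, this gives the minimax risk.

**Corollary 4.4.** *Under the conditions of Theorem 3.4, if $b\ge C\log p$, then*
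$$
cs\rho^2\le\inf\ \sup_{\mathcal P_s}\ \sup_{\text{splits}}\ \mathbf E\|\hat\beta-\beta^*\|_2^2\le Cs\rho^2\log^5p,
$$
*where the infimum is over one-shot protocols with $bp$-bit messages. The same bounds hold for the sorted split alone.*

The loss comes from the restriction to one round. To see this, we use the gradient correction of J. Wang et al. (2017) and Jordan, Lee and Yang (2019), with $\tilde\Sigma$ in place of a local covariance matrix.

**Theorem 4.5.** *Suppose $\theta:=16Ks\delta\le1/2$. For every law in $\mathcal P_s$ and every split, $r-1$ further rounds of $O(p\log p)$-bit messages give an estimator with*
$$
\|\hat\beta^{(r)}-\beta^*\|_2\le C\sqrt s\,\big((\log p/N)^{1/2}+\delta\theta^{r-1}\big),
$$
*with probability at least $1-Cp^{-2}$.*

*Proof.* Let $\lambda_0=C(\log p/N)^{1/2}$, $\lambda_1=2\delta$ and $\lambda_{r+1}=\lambda_0+\theta\lambda_r$. We show by induction that the error after $r$ rounds is at most $8K\sqrt s\lambda_r$ in $\ell_2$ and $16Ks\lambda_r$ in $\ell_1$. The previous proof covers $r=1$.

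In the next round the master broadcasts $\hat\beta^{(r)}$ and collects $z=X^T(y-X\hat\beta^{(r)})/N$. It then minimizes $\|\beta\|_1$ subject to $\|z-\tilde\Sigma(\beta-\hat\beta^{(r)})\|_\infty\le\lambda_{r+1}$. At $\beta^*$ the vector in the constraint equals
$$
X^T\epsilon/N+(\hat\Sigma-\tilde\Sigma)(\beta^*-\hat\beta^{(r)}).
$$
By (4.2) and (4.3), $\beta^*$ is feasible, with rounding errors absorbed in $\lambda_0$. The new error $\Delta$ thus satisfies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$ and
$$
K^{-1}\|\Delta\|_2^2\le2\lambda_{r+1}\|\Delta\|_1+\delta\|\Delta\|_1^2.
$$
Since $4s\delta\le1/(8K)$, this completes the induction. Finally, $\lambda_r\le2\lambda_0+2\delta\theta^{r-1}$. ∎

For example, if $s\le cN^{1/8}/\log^3p$, then three rounds with $b=1$ attain the centralized rate under every split.

## 5. Logistic regression and Gaussian data

The noise in Theorem 3.4 is centered given $x$, but its variance depends on $x$. We now show that short messages also fail in two classical parametric models. The splits in this section depend on the law of the data. Both attach a random mark to each observation, list the unmarked observations first, and cut the list into consecutive pieces.

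If the marks are fair coins, then by symmetry and Hoeffding's inequality the event
$$
\mathcal A'=\{\text{the number of marked observations lies in }[N/2,\,N/2+\sqrt N]\}
$$
has probability at least $\frac12-e^{-2}\ge\frac13$. When $m$ is even, on $\mathcal A'$ the last $m/2$ machines hold only marked observations, and the other machines hold at most $\sqrt N$ of them.

**Theorem 5.1.** *Let $m$ be even. For every one-shot protocol with $bp$-bit messages there are a split and a logistic model*
$$
y\in\{\pm1\},\qquad\mathbf E[y\mid x]=\tanh(x^T\beta^*),
$$
*satisfying (C1), (C2) and (C4) with $s=2$, such that $\mathbf E\|\hat\beta-\beta^*\|_\infty^2\ge c\rho^2$.*

*Proof.* Use the design in the proof of Theorem 3.4 with $s'=1$, so that $|\ell|\le4\eta$. In (3.3), mark the observations of the first kind and replace their zero responses by independent random signs. In this ideal experiment $\mathbf E[y\mid x]=u_i/(1+e^\ell)$, and
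$$
\operatorname{artanh}\frac1{1+e^\ell}=\tfrac12\log(1+2e^{-\ell})=\tfrac12\log3-\frac\ell3+O(\ell^2).
$$
Define the logistic model by $x^T\beta^*=u_i(\frac12\log3-\ell/3)$. This function is linear in $x$, with coefficients $-g/3$ on $v$, and $\|\beta^*\|_1\le1$. Draw each mark from its conditional law given $(x,y)$ in the ideal experiment.

The two marked experiments are within total variation distance $C\sqrt N\eta^2\le Cc_0^2$. Lemma 3.3 applies on $\mathcal A'$, with the random signs as auxiliary randomness. The proof ends as that of Theorem 3.4, with $T^\circ_{ij}-3\hat\beta_{q+j}$ as the estimate of $T_{ij}$. ∎

For Gaussian data we need a different construction. Define $q$ and $\mathcal E$ as in Section 3, but with $d=\lfloor n/2\rfloor$, so that $|\mathcal E|\ge pn/12$. Let $\phi$ be the standard normal density, $L=\sqrt{8\log N}$ and $\gamma=1/(4L^2)$. For a pair $(u_i,y)$ put
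$$
w=u_i-\gamma y,\qquad \mathcal G=\{|y|\le L,\ |w|\le L\},\qquad \Lambda=\frac{\phi(w)}{\phi(u_i)},\qquad \psi(u_i,y)=2w\Lambda\mathbf 1_{\mathcal G}.
$$
Since $\log\Lambda=\gamma wy+\gamma^2y^2/2$, we have $\Lambda\in[2/3,3/2]$ on $\mathcal G$. Hence $|\psi|\le3(|u_i|+1)$.

For $e=(i,j)\in\mathcal E$, let $Q_{e,t}$ be the law obtained by drawing all coordinates of $(u,v,y)$ as independent standard normals, and then adding $t\psi(u_i,y)$ to $v_j$. Write $Q_0$ for the case $t=0$. We use the squared Hellinger distance $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and total variation is at most $\mathsf H$.

The next lemma is a hide-and-seek bound of the type introduced by Shamir (2014); see also Braverman et al. (2016) and Dagan and Shamir (2018).

**Lemma 5.2.** *Let $M$ be a function of $n$ independent observations that takes at most $2^{bp}$ values. Let $Q^M_{e,t}$ be its law under $Q_{e,t}$. If $t^2n\log N\le c$, then*
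$$
\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\mathsf H^2(Q^M_{e,t},Q^M_0)\le C(bt^2+N^{-4}).
$$

**Theorem 5.3.** *Let $m$ be even and $N\ge C$. For every one-shot protocol with $bp$-bit messages there are a split and a jointly Gaussian law in $\mathcal P_2$ such that*
$$
\mathbf E\|\hat\beta-\beta^*\|_\infty^2\ge\frac c{(n+mb)\log^3N}.
$$
*The noise is independent of $x$, and each row of $\Sigma^{-1}$ has at most two nonzero entries.*

*Proof.* Let $\eta^2=c_0/((n+mb)\log N)$. Since $n+mb\ge2\sqrt N$, we have $\sqrt N\eta^2\le c_0$.

*The regression model.* For $e=(i,j)\in\mathcal E$ and $t\in\{0,\eta\}$, let
$$
u_i=\gamma y+w,\qquad v_j=tw+w',
$$
where $y,w,w'$ and the other predictors are independent standard normals. Completing the square shows that $y$ given $x$ is normal, with variance $1/\omega$ and mean
$$
\frac{\gamma(1+t^2)u_i-\gamma t\,v_j}{\omega},\qquad\omega=1+\gamma^2(1+t^2).
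$$
Since $\gamma,t\le1/4$, this law is in $\mathcal P_2$. The two values of $t$ give coefficients on $v_j$ that differ by at least $\gamma\eta/2$.

*The split.* Consider the following surrogate law. Draw $(u_i,y)$ and the irrelevant predictors as above. Mark the observation with probability $\mathbf 1_{\mathcal G}/(2\Lambda)$. Then draw $v_j$ from $N(t\psi,1)$ if the observation is marked, and from $N(0,1)$ otherwise. The split of the true sample draws each mark from its conditional law given $(x,y)$ under the surrogate.

Given $(u_i,y)\in\mathcal G$, the surrogate law of $v_j$ is a mixture of laws $N(tw+\xi,1)$, where $\mathbf E\xi=0$ and $|\xi|\le2t|w|\le1$. With $\xi'$ an independent copy of $\xi$, its $\chi^2$ divergence from $N(tw,1)$ is
$$
\mathbf E e^{\xi\xi'}-1\le(\mathbf E\xi^2)^2\le16t^4w^4.
$$
Also $\Pr(\mathcal G^c)\le2N^{-4}$. The squared Hellinger distance between the true and surrogate laws of one observation, including its mark, is therefore at most $48t^4+4N^{-4}$.

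The marked part of the surrogate is exactly $\frac12Q_{e,t}$ restricted to $\mathcal G$. The unmarked part, once normalized, is a law $Q_e^\circ$ that does not depend on $t$. Define an ideal experiment in which a fair coin selects a marked draw from $Q_{e,t}$ or an unmarked draw from $Q_e^\circ$. Per observation, it differs from the surrogate in total variation by $\frac12Q_0(\mathcal G^c)\le N^{-2}$. For small $c_0$ and large $N$, the true and ideal $N$-sample experiments are thus within total variation distance $1/24$.

*Testing $t$.* In the ideal experiment, condition on a vector of marks in $\mathcal A'$. Give the master the seed, all data on the first $m/2$ machines, and the messages of the rest. Average Lemma 5.2 over the seed and sum over the last $m/2$ machines. For some $e$, the laws of the master's information under $t=0$ and $t=\eta$ then satisfy
$$
\mathsf H^2\le C\big(mb\eta^2+mN^{-4}+\sqrt N\eta^2\big)\le\tfrac14.
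$$
The last term accounts for the marked observations on the first $m/2$ machines.

For any test of $t$ based on $\hat\beta$, the two error probabilities therefore sum to at least $\frac13\cdot\frac12$ in the ideal experiment, and to at least $1/12$ in the true one. For one value of $t$, it follows that $|\hat\beta_{q+j}-\beta^*_{q+j}|\ge\gamma\eta/4$ with probability at least $1/24$. ∎

Up to logarithms, $1/(n+mb)$ is the risk the master obtains from its own $n$ observations and $mb$ more from the same law. The bound matches Theorem 4.3 when $s=2$ and $mb\ge n$. When $m\gtrsim\log^4p$, it shows that the centralized rate requires $\Omega(np/\log^4p)$ bits per machine for Gaussian data as well.

## 6. Summary and discussion

Under a random split, Lee et al. (2015) attain the centralized rate with $p$ numbers per machine. Under the sorted split, every one-shot protocol needs about $np$ bits per machine to do so. The exponent $1/4$ for short messages comes from a balance of two constraints. A well-conditioned covariance matrix can have $d$ entries of size $d^{-1/2}$ in each row, and $b$ bits per row from each machine determine a typical entry only to accuracy $(d/(Nb))^{1/2}$. The two quantities agree at $(Nb)^{-1/4}$.

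Several questions remain. Our bounds differ by logarithmic factors, and the dependence on $s$ is matched only in the range of Theorem 3.4. The upper bound uses (C4), the bound on $\|\beta^*\|_1$, and the master's own data. The lower bounds remain valid without these, but may no longer be tight. For Gaussian data with $s=2$ and $mb<n$, we do not know where the minimax risk lies between $1/n$ and $1/\sqrt{Nb}$. We also give no matching upper bound for logistic regression.

## Appendix A. Proofs of Lemmas

*Proof of Lemma 2.3.* For a value $z$ of probability $\pi_z>0$, Jensen's inequality gives
$$
e^{\langle a(z),\mathbf E[S\mid M=z]\rangle}\le\mathbf E[e^{\langle a(z),S\rangle}\mid M=z]\le e^{\Phi(a(z))}/\pi_z.
$$
Take logarithms and average over $z$. The entropy of $M$ is at most $B$. ∎

*Proof of Lemma 2.5.* The density $\nu(t)=\eta^{-1}\cos^2(\pi t/(2\eta))$ is at most twice the uniform density, and has Fisher information $\pi^2/\eta^2$. The van Trees inequality states that
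$$
\mathbf E_\nu(\hat t-t)^2\ge\big(\mathbf E_\nu I(t)+\pi^2/\eta^2\big)^{-1}.
$$
The right side is at least $\eta^2/(2+\pi^2)\ge\eta^2/12$. The risk under the uniform prior is at least half of this. ∎

*Proof of Lemma 3.1.* The law $P_T$ has the form in Lemma 2.4 with
$$
W=\begin{bmatrix}I/4&T\\T^T&I/4\end{bmatrix},\qquad 0\preceq W\preceq I/2.
$$
Thus $\operatorname{Var}f\le2\sum_l\mathbf E(\partial_lf)^2$, where $\partial_lf$ is the coefficient of $x_l$ in the multilinear form of $f$. The same holds after tilting by any $e^{h^Tx}$.

Taking $f=a^Tx$ shows that $t\mapsto\log\mathbf E e^{ta^Tx}$ has second derivative at most $2\|a\|_2^2$ everywhere. By symmetry $\mathbf E x=0$. This gives the first claim and $\mathbf E xx^T\preceq2I$.

For $f=x^TAx$ we may symmetrize $A$ and delete its diagonal, which does not increase $\|A\|_F$. Then $\partial_lf=2(Ax)_l$, so $\operatorname{Var}f\le8\mathbf E\|Ax\|_2^2\le16\|A\|_F^2$.

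Given $v$, the $u_i$ are independent with means $\tanh((Tv)_i)$, and $\mathbf E(Tv)_i^2\le2\|T\|^2\le1/8$. For $a=(a_u,a_v)$ it follows that
$$
\operatorname{Var}(a^Tx)\ge\mathbf E\operatorname{Var}(a^Tx\mid v)\ge\tfrac78\|a_u\|_2^2.
$$
The same argument applies to $a_v$. Hence $\operatorname{Var}(a^Tx)\ge\frac7{16}\|a\|_2^2$. ∎

*Proof of Lemma 3.2.* The score of the $n$ draws $(u^{(r)},v^{(r)})$ is
$$
S=\sum_{r=1}^n\big(u^{(r)}v^{(r)T}-\mathbf E uv^T\big)_{\mathcal E}.
$$
The score of $M$ is $\bar S=\mathbf E[S\mid M]$, so we must bound $\mathbf E\|\bar S\|_F^2$. For $A\in\mathcal T$ with $\|A\|\le1/8$, Taylor's formula and Lemma 3.1 give
$$
\log\mathbf E e^{\langle A,S\rangle}=n\int_0^1(1-t)\operatorname{Var}_{T+tA}(u^TAv)\,dt\le8n\|A\|_F^2.\tag{A.1}
$$

Let $\Pi$ be the Frobenius projection onto the convex set $\{A\in\mathcal T:\|A\|\le80n\}$. It clips the singular values of each block, and $\langle\Pi\bar S,\bar S\rangle\ge\|\Pi\bar S\|_F^2$. Apply Lemma 2.3 with $a(M)=\Pi\bar S/(1280n)$, which has operator norm at most $1/16$. By (A.1),
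$$
\frac{\mathbf E\|\Pi\bar S\|_F^2}{1280n}\le bp+\frac{8n\,\mathbf E\|\Pi\bar S\|_F^2}{(1280n)^2}.
$$
Hence $\mathbf E\|\Pi\bar S\|_F^2\le Cnbp$.

It remains to bound the clipped part. Let $S_{(l)}$ be the $l$-th block of $S$. The unit sphere of $\mathbf R^d$ has a $1/4$-net of at most $9^d$ points, and $\|S_{(l)}\|\le2\max a^TS_{(l)}a'$ over pairs of net points. Applying (A.1) to the matrices $aa'^T/8$ gives
$$
\mathbf E e^{\|S_{(l)}\|/16}\le81^de^{n/8}\le e^{5n}.
$$
Since $z_+^2\le e^z$, we get $\mathbf E(\|S_{(l)}\|-80n)_+^2\le256$. Squared distance to a convex set is convex, so Jensen's inequality yields
$$
\mathbf E\|\bar S-\Pi\bar S\|_F^2\le\mathbf E\|S-\Pi S\|_F^2\le\sum_{l\le q/d}d\,\mathbf E(\|S_{(l)}\|-80n)_+^2\le256q.
$$
The two bounds together prove the lemma. ∎

*Proof of Lemma 3.3.* Fix the auxiliary randomness. Draw $j$ uniformly from $J$ and put $e=(i,j)$. Then $e$ is uniform on $\mathcal E$ and independent of $T$. It suffices to show $\mathbf E(\hat T_e-T_e)^2\ge\eta^2/96$.

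Let $\mathcal F$ be generated by $i,J,j,T^\circ$ and all entries of $T$ except $T_e$. Given $(i,J)$ and the entries outside $\{i\}\times J$, the matrices $T$ and $T^\circ$ are independent. So given $\mathcal F$, the entry $T_e$ is uniform on the interval of values that keep $T$ in $\mathcal K$.

This interval is all of $[-\eta,\eta]$ whenever the block of $T$ containing $e$ has norm at most $1/16$, provided $2\eta\le1/16$. The block has the law of a matrix of i.i.d. uniform entries, conditioned to have norm at most $1/8$. The conditioning only increases the probability that the norm is at most $1/16$. By (2.1) and $\eta\sqrt d\le c_0$, the interval is therefore full with probability at least $1/2$.

Given $\mathcal F$ and $T_e$, the messages and the raw draws are independent. A raw draw has Fisher information $\operatorname{Var}_T(u_iv_j)\le1$ about $T_e$. Writing $I^{(k)}_e$ for the information in the $k$-th message, the observer's total information is at most
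$$
\mathcal I=\sum_kI^{(k)}_e(T)+2\sqrt N.
$$
Because $e$ is independent of $T$, Lemma 3.2 and (3.1) give
$$
\mathbf E\,\mathcal I\le\frac{Cmnbp}{qd}+2\sqrt N\le C\rho^{-2}=Cc_0^2\eta^{-2}.
$$
For small $c_0$, Markov's inequality shows that $\mathbf E[\mathcal I\mid\mathcal F]\le\eta^{-2}$ with probability at least $3/4$. With probability at least $1/4$, this holds and the interval is full. On that $\mathcal F$-measurable event, Lemma 2.5 bounds the conditional risk below by $\eta^2/24$. ∎

*Proof of Lemma 4.1.* We use Maurey's sampling argument, as in Rudelson and Vershynin (2008). View $z_r=x_rx_r^T-\Sigma$, $r\le N$, as vectors in $\mathbf R^{p^2}$. With probability at least $1-p^{-2}$, all of them satisfy $\|z_r\|_\infty\le R:=C_1\log p$. Replace by zero any $z_r$ that does not. The resulting vectors are i.i.d., and (C4) gives $\mathbf E\langle z_r,a\rangle^2\le K\|a\|_2^2$. Below, $z$ is an independent copy.

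Fix $h\in[p^2]$ and $j\in[n]$, and set $t^2=t_{h,j}^2=C_2(N+h\log^4p)/j$ for a large constant $C_2$. We claim that with probability at least $1-p^{-5}$, every $h$-sparse unit vector $a$ satisfies
$$
\#\{r:|\langle z_r,a\rangle|>3t\}<j.\tag{A.2}
$$
This is trivial if $t\ge R\sqrt h$. Otherwise $j>C_2\log^2p/C_1^2$, and
$$
D:=\lceil16R^2h\log p/t^2\rceil\le\frac{32C_1^2\,j}{C_2\log p}.
$$
Let $\mathcal N$ be the set of averages of $D$ vectors, each equal to zero or to $\pm\sqrt h$ times a coordinate vector. Then $|\mathcal N|\le p^{4D}\le e^j$.

Since $\|a\|_1\le\sqrt h$, there is a random $\tilde a\in\mathcal N$ that averages $D$ i.i.d. vectors with mean $a$. For any fixed $z'$ with $\|z'\|_\infty\le R$, Hoeffding's inequality gives $\Pr(|\langle z',\tilde a-a\rangle|>t)\le2p^{-8}$. So the quantity
$$
\#\{r:|\langle z_r,\tilde a-a\rangle|>t\}+N\Pr\nolimits_z(|\langle z,\tilde a-a\rangle|>t)
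$$
has mean at most $4Np^{-8}<1$ over $\tilde a$. Choose $\tilde a$ for which it is less than one. Then $|\langle z_r,\tilde a-a\rangle|\le t$ for every $r$, and
$$
\Pr\nolimits_z(|\langle z,\tilde a\rangle|>2t)\le\frac K{t^2}+\frac1N\le\frac{e^{-3}j}N.\tag{A.3}
$$

The points of $\mathcal N$ that satisfy (A.3) form a nonrandom set. For each of them, the probability that at least $j$ of the numbers $|\langle z_r,\tilde a\rangle|$ exceed $2t$ is at most $\binom Nj(e^{-3}j/N)^j\le e^{-2j}$. By a union bound, (A.2) fails with probability at most $e^{-j}\le p^{-5}$. This proves the claim.

Take a union bound over the at most $p^3$ pairs $(h,j)$. On the resulting event, the $j$-th largest of the $|\langle z_r,a\rangle|$ is at most $3t_{h,j}$. For every set $I$ of $n$ observations and every $h$-sparse unit vector $a$, therefore,
$$
\frac1n\sum_{r\in I}\langle z_r,a\rangle\le\frac3n\sum_{j=1}^nt_{h,j}\le6\Big(\frac{C_2(N+h\log^4p)}n\Big)^{1/2}.
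$$
Maximizing over $a$ supported on $\Omega$, with $h=|\Omega|$, proves the lemma. ∎

*Proof of Lemma 5.2.* The $n$ values of $(u,y)$ have the same law under every $Q_{e,t}$. Revealing them can only increase the Hellinger distance, so we condition on them and average at the end.

Let $\psi_i\in\mathbf R^n$ collect the values of $\psi(u_i,y)$, and let $V_j\in\mathbf R^n$ collect the values of $v_j$. For each block, let $\Psi$ be the $n\times d$ matrix of its vectors $\psi_i$. Given the responses, the entries of $\Psi$ are independent and have bounded subgaussian norm. They are centered, because
$$
\mathbf E[\psi(u_i,y)\mid y]=2\cdot\mathbf 1_{\{|y|\le L\}}\int_{-L}^Lw\phi(w)\,dw=0.
$$
Call the block *good* if $\|\Psi\|\le C_3\sqrt n$. By (2.1), for a suitable $C_3$ a block is bad with probability at most $2e^{-n}$.

For any $e=(i,j)$, the conditional squared Hellinger distance is at most $t^2\|\psi_i\|_2^2/4$. By the Cauchy–Schwarz inequality, bad blocks contribute at most $Ct^2ne^{-n/2}\le Ct^2$ to the average over $e$.

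In a good block put $A=\Psi/(C_3\sqrt n)$, and generate the columns as
$$
V_j=AZ_j+(I-AA^T)^{1/2}Z_j',
$$
with independent standard normal vectors $Z_j\in\mathbf R^d$ and $Z_j'\in\mathbf R^n$. This produces $Q_0$. Let $Z_e$ be the coordinate of $Z_j$ that corresponds to $i$. Shifting it by $\vartheta=C_3\sqrt n\,t$ produces $Q_{e,t}$. The likelihood ratio of $M$ is therefore $\mathbf E[F(Z_e)\mid M]$, where $F(z)=e^{\vartheta z-\vartheta^2/2}$.

By hypothesis we may assume $|\vartheta|(L+1)\le1$. Write $F-1=f+f'$, where $f$ is the centered version of $(F-1)\mathbf 1_{\{|z|\le L+1\}}$. Then $|f(z)|\le C|\vartheta|(|z|+1)$ and $\mathbf E|f'(Z_e)|\le4N^{-4}$.

The variables $f(Z_e)$, for $e$ in good blocks, are independent and centered. Their joint log moment generating function is at most $C\vartheta^2\|a\|_2^2$. Lemma 2.3, with $a(M)$ equal to their conditional mean divided by $2C\vartheta^2$, gives
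$$
\sum_e\mathbf E\big(\mathbf E[f(Z_e)\mid M]\big)^2\le4C\vartheta^2bp.
$$
Finally, whenever $1+\alpha+\alpha'\ge0$,
$$
(\sqrt{1+\alpha+\alpha'}-1)^2\le\min\{(\alpha+\alpha')^2,|\alpha+\alpha'|\}\le4\alpha^2+2|\alpha'|.
$$
Apply this to the conditional means of $f$ and $f'$. The good blocks contribute at most $Cnt^2bp+8|\mathcal E|N^{-4}$ to the sum over $e$. Dividing by $|\mathcal E|\ge pn/12$ completes the proof. ∎
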